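# The Integrality Gap Left by Bi-Perspective Cuts on Random OFDMA Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi-perspective (Bi-P) cuts were introduced by Letchford, Ni and Zhong, who observed that they remove almost all of the integrality gap of a resource allocation problem in OFDMA systems. We ask how much is left. We consider random instances with a fixed number of users and $n$ subcarriers of equal bandwidth. The noise levels are independent, with a common bounded density on a compact positive interval; demands and powers are proportional to $n$; and the power budget is strictly sufficient. Below a critical demand level, the remaining gap is zero with high probability. Above it, the gap is $e^{-(2\gamma+o(1))n}$, where $\gamma>0$ is the value of an explicit max-min entropy problem. For unequal demands, $\gamma$ can be smaller than the usual counting argument predicts, because the smallest users can form a bottleneck. Above the critical level, an exact proof of optimality by Bi-P cuts and variable branching needs at least $e^{(\gamma-o(1))n}$ nodes.

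**Keywords:** mixed-integer nonlinear programming, fractional programming, probabilistic analysis, number partitioning, OFDMA systems

## 1 Introduction

Let $f$ be a concave function, $x$ an indicator variable and $t$ a positive continuous variable. The *bi-perspective* (Bi-P) function of $f$ is $xt\,f(y/(xt))$. Letchford, Ni & Zhong [15] characterised its concave envelope and derived several families of cutting planes from it. They tested these on a problem called the F-SPARC, in which subcarriers and power are allocated to users so as to meet their demands with maximum energy efficiency.

The results were striking. On random instances, the cuts reduced average gaps of between 165% and 291% to at most 0.14%. Since the instances were solved only to a tolerance of 0.1%, the experiments cannot show what really remains. This leads to our question: *how large is the gap on a random instance, once all of the cuts have been added?*

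We answer it, up to a subexponential factor, for a model patterned on the instances in [15]. The number of users is fixed, the number $n$ of subcarriers grows, and the noise levels are independent with a bounded density. (The precise assumptions are in Subsection 4.1.) When demand is below a critical level, the gap is zero with high probability. When demand is above that level, the gap is positive but exponentially small, and we determine the exponent.

The proof leads to a problem of independent interest: partitioning random numbers into parts with prescribed, unequal sums. One would expect the best attainable accuracy to depend only on the number of nearly balanced partitions. This turns out to be false. The $k$ smallest users may have too few choices between them, however many choices the others have. We show that these are the only obstructions.

Section 2 reviews the literature. Section 3 reduces the gap to a partitioning problem, and Section 4 states the main theorem. The exponent is studied in Section 5, and the theorem is proved in Section 6. Section 7 gives a consequence for branch-and-cut, and Section 8 concludes.

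## 2 Literature Review

We recall the problem and the cuts in Subsection 2.1. Subsections 2.2 and 2.3 cover gap estimates and random number partitioning, respectively.

### 2.1 The F-SPARC and its cuts

There is a set $I=\{1,\dots,n\}$ of subcarriers and a set $J=\{1,\dots,m\}$ of users, where $m\ge2$. Subcarrier $i$ has noise level $N_i>0$. As in the experiments in [15], all bandwidths are equal. In suitable units, power $p$ on subcarrier $i$ then yields the data rate $f_i(p)=\ln(1+p/N_i)$.

Each subcarrier goes to at most one user, and user $j$ must receive a total rate of at least $d_j>0$. The total power, including a fixed system power $\sigma>0$, may not exceed $P$. The objective is total rate divided by total power. We write $D=\sum_jd_j$, and let $P_{\min}$ be the least total power that yields total rate $D$.

With $t$ denoting the reciprocal of the total power, the problem is formulated in [15] as

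$$\max\Big\{\sum_{i,j}z_{ij}:\ \sum_i z_{ij}\ge d_jt\ \ (j\in J),\quad (x,t,\tilde p,z)\in\mathcal F\Big\},$$

where $\mathcal F$ is defined by

$$\sigma t+\sum_{i,j}\tilde p_{ij}=1,\qquad \frac1P\le t\le\frac1{P_{\min}},\qquad \sum_jx_{ij}\le1,$$

$$0\le\tilde p_{ij}\le x_{ij},\qquad 0\le z_{ij}\le t f_i(\tilde p_{ij}/t),\qquad x_{ij}\in\{0,1\}.$$

Three families of cuts are derived there: *type-1*, *type-2* and *multiple-choice* (MC) Bi-P cuts. We need only two facts about them. They are all valid for $\mathcal F$, and the MC cuts enforce

$$\sum_jz_{ij}\le t f_i\Big(\sum_j\tilde p_{ij}/t\Big)\qquad(i\in I).\tag{1}$$

It is also noted in [15] that imposing (1) on the continuous relaxation gives the bound

$$U=\max\Big\{\frac{\sum_if_i(p_i)}{\sigma+\sum_ip_i}:\ \sigma+\sum_ip_i\le P,\ \sum_if_i(p_i)\ge D,\ p\ge0\Big\}.\tag{2}$$

### 2.2 Gap estimates

The Shapley–Folkman lemma gives relative duality gaps of order $1/n$ for suitable separable problems with $n$ blocks [1]. Dey & Xu [10] recently strengthened this under smoothness assumptions. For related multicarrier problems, Yu & Lui [21] argued that the gap vanishes asymptotically, and Luo & Zhang [17] proved a bound of order $n^{-1/2}$. For random 0-1 linear programs with a fixed number of constraints, additive gaps of order $(\log^2n)/n$ are known [6, 11]. None of these results gives exponential decay.

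### 2.3 Random number partitioning

Karmarkar *et al.* [14] showed that $n$ random numbers can be split into two parts whose sums differ by about $\sqrt n\,2^{-n}$. Borgs, Chayes & Pittel [5] found the limiting distribution. Lueker [16] proved that a whole interval of targets can be approximated exponentially well by subset sums, and a multi-dimensional version appears in [3]. Our Lemma 2 adapts his idea of following the measure of the approximable set. Entropy formulae for asymmetric two-way problems appear in [4, 20].

For $m$ parts with equal sums, the "random energy" heuristic [2] predicts an error of roughly $m^{-n/(m-1)}$. Bovier & Kurkova [7] proved a sharp form of this for uniform numbers and parts of equal cardinality, and Pittel [19] obtained bounds for integers. We know of no earlier determination of the exponent for three or more unequal sums.

## 3 The Bi-P Bound and Number Partitioning

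The results in this section are deterministic. Subsection 3.1 identifies the bound given by the cuts, and Subsection 3.2 relates the remaining gap to a partitioning problem. We assume that $P_{\min}\le P$.

### 3.1 The bound

**Definition 1** *A "Bi-P relaxation" is obtained by dropping integrality and adding any family of linear inequalities that are valid for $\mathcal F$ and that enforce (1).*

In particular, one may add every cut in [15].

**Proposition 1** *Every Bi-P relaxation has optimal value $U$.*

**Proof.** Given a feasible point, put $p_i=\sum_j\tilde p_{ij}/t$. By (1), $p$ is feasible for (2), with value at least $\sum_{i,j}z_{ij}$.

Conversely, let $p^*$ solve (2), and put $t=1/(\sigma+\sum_ip_i^*)$. For a non-negative matrix $x$ with row sums 1, set

$$\tilde p_{ij}=tp_i^*x_{ij},\qquad z_{ij}=tf_i(p_i^*)x_{ij}.\tag{3}$$

This point has value $U$, depends affinely on $x$, and lies in $\mathcal F$ when $x$ is binary. It therefore always lies in the convex hull of $\mathcal F$. Taking $x_{ij}=d_j/D$ satisfies the demand constraints. $\square$

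**Remark 1** The tables in [15] report larger gaps for MC cuts alone than for all cuts together. By Proposition 1, this difference must come from the way the cutting-plane runs were carried out or stopped.

We define the *gap* to be $G=1-\mathrm{OPT}/U$, where OPT is the optimal value of the F-SPARC (or zero if it is infeasible).

### 3.2 The gap as a squared discrepancy

Put $\xi_i=\ln N_i$. Define the *water level* $w$ and the rates $r_i$ by

$$r_i=(w-\xi_i)^+,\qquad\sum_ir_i=D.\tag{4}$$

These are the classical water-filling rates, and $P_{\min}=\sigma+\sum_i(e^w-N_i)^+$. We call subcarrier $i$ *active* if $r_i>0$.

**Definition 2** *The "load" of user $j$ under an assignment $a:I\to J$ is $L_j(a)=\sum_{i:a_i=j}r_i$. The "discrepancy" of the instance is*

$$\Delta=\min_a\max_j|L_j(a)-d_j|.$$

**Proposition 2** *If $De^w\ge P_{\min}$, then $U=D/P_{\min}$ and*

$$G\ge\frac{e^w\Delta^2}{2m^2n^2P}.$$

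*If, in addition, $\Delta<\min\{1,d_1,\dots,d_m\}$ and $P_{\min}+me^w\Delta^2\le P$, then $G\le me^w\Delta^2/P_{\min}$.*

**Proof.** Let $\psi(s)=e^s-1-s\ge0$. Consider non-negative rates $r_i+s_i$, with total $R\ge D$ and total power $W$. We have $N_ie^{r_i}\ge e^w$. If this is strict, then $r_i=0$ and so $s_i\ge0$. Hence

$$W=P_{\min}+\sum_iN_ie^{r_i}(e^{s_i}-1)\ \ge\ P_{\min}+e^w(R-D)+e^w\sum_i\psi(s_i).\tag{5}$$

The right-hand side is at least $RP_{\min}/D+e^w\sum_i\psi(s_i)$. It follows that $U=D/P_{\min}$ and that, when $W\le P$,

$$1-\frac{R/W}{U}\ge\frac{e^w}{P}\sum_i\psi(s_i).$$

The loads sum to $D$, so every assignment has a user with $d_j-L_j\ge\Delta/m$. In a feasible solution, some $s_i$ is therefore at least $\Delta/(mn)$. Since $\psi(s)\ge s^2/2$ for $s\ge0$, the lower bound follows.

For the upper bound, take an assignment attaining $\Delta$, and multiply the rates of user $j$ by $d_j/L_j$. Then $R=D$, equality holds in (5), and $\sum_{i:a_i=j}|s_i|\le\Delta$ for each $j$. Since $\psi(s)\le s^2$ for $|s|\le1$, we get $W\le P_{\min}+me^w\Delta^2$. $\square$

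## 4 Random Instances

We define the model in Subsection 4.1, state the main theorem in Subsection 4.2, and give examples in Subsection 4.3.

### 4.1 The model

Fix $m\ge2$, positive constants $\sigma_0,P_0,D_0$, and shares $0<\theta_1\le\dots\le\theta_m$ that sum to 1. Put

$$\sigma=\sigma_0n,\qquad P=P_0n,\qquad d_j=\theta_jD_0n.$$

The $N_i$ are independent copies of a random variable $N$ that has a bounded density, supported in a compact subinterval of $(0,\infty)$. We write "w.h.p." for "with probability tending to 1 as $n\to\infty$".

Let $\xi=\ln N$, and define

$$R(v)=\mathbb E(v-\xi)^+,\qquad C(v)=\sigma_0+\mathbb E(e^v-N)^+.$$

Let $w_0$ solve $R(w_0)=D_0$. We assume throughout that $C(w_0)<P_0$. In the language of [15], the limiting demand ratio is less than 1.

Let $\mu$ be the law of $w_0-\xi$, restricted to $(0,\infty)$. Its total mass $\alpha\in(0,1]$ is the limiting proportion of active subcarriers, and $\int r\,d\mu=D_0$.

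### 4.2 The main theorem

For a probability vector $q$ on $J$, put $T_j=q_j+\dots+q_m$ and

$$h_k(q)=-\sum_{j\le k}q_j\ln q_j-T_{k+1}\ln T_{k+1}\qquad(0\le k<m).$$

This is the entropy of $q$ after all but the $k$ smallest users have been merged.

**Definition 3** *A "sharing rule" is a measurable map $r\mapsto q(r)$, taking rates to probability vectors on $J$, such that $\int rq_j(r)\,d\mu=\theta_jD_0$ for all $j$. We write $H_k(q)=\int h_k(q(r))\,d\mu$ and*

$$\gamma=\sup_q\ \min_{1\le k<m}\frac{H_k(q)}{k},\tag{6}$$

*where the supremum is over sharing rules.*

A sharing rule can be viewed as a limiting form of the matrix $x$ in (3).

**Theorem 1** *In the model of Subsection 4.1, $n^{-1}\ln\Delta\to-\gamma$ in probability. Moreover:*

*(i) if $D_0e^{w_0}<C(w_0)$, then $G=0$ w.h.p.;*

*(ii) if $D_0e^{w_0}>C(w_0)$, then $G>0$ w.h.p., and $n^{-1}\ln G\to-2\gamma$ in probability.*

The function $C(v)-e^vR(v)$ has derivative $-e^vR(v)$, so the two cases are separated by a single critical value of $D_0$.

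### 4.3 Examples

Let $\gamma_0=\min_{1\le k<m}h_k(\theta)/k$, which is positive.

**Proposition 3** *We have $\gamma\ge\alpha\gamma_0$. If $w_0-\xi\ge cD_0$ almost surely, where $c>0$, then $\gamma_0\le\gamma\le\gamma_0/c$. If all shares are equal, then $\gamma=\alpha(\ln m)/(m-1)$.*

**Proof.** The constant rule $q\equiv\theta$ gives the first claim. Under the second hypothesis $\alpha=1$, and Jensen's inequality for the probability measure $(r/D_0)\,d\mu$ gives $cH_k(q)\le h_k(\theta)$. For equal shares, $h_k(\theta)$ is concave in $k$ and vanishes at $k=0$, so $\gamma_0=(\ln m)/(m-1)$. Also $H_{m-1}(q)\le\alpha\ln m$ for every $q$. $\square$

If one counts the nearly balanced assignments and treats their load vectors as independent, one is led to the exponent $\sup_qH_{m-1}(q)/(m-1)$. This can be wrong even with three users.

**Example 1** As in [15], let $N$ be uniform on $(10^{-6},10^{-5})$. Then $\xi-\mathbb E\xi\le1-(\ln10)/9<0.75$, so we can take $c=0.9$ whenever $D_0\ge7.5$. For $\theta=(0.1,0.45,0.45)$, Proposition 3 gives $0.325<\gamma<0.362$. The counting argument predicts at least $h_2(\theta)/2>0.474$.

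**Example 2** The minimum defining $\gamma_0$ can occur at an intermediate $k$. For $\theta=(0.05,0.05,0.45,0.45)$, the ratios $h_k(\theta)/k$ are approximately $0.1985$, $0.1972$ and $0.3394$.

**Remark 2** The density assumption cannot be dropped. Suppose that the $N_i$ all equal a constant, there are two users with equal demands, and $n$ is odd. Then $\Delta=D_0/2$. In case (ii), Proposition 2 gives $G=\Omega(n^{-3})$.

## 5 The Exponent

We need two facts about (6). Subsection 5.1 gives a dual formula, which will bound $\Delta$ from below. Subsection 5.2 shows that other ways of merging users impose no further restriction, which will be used to bound $\Delta$ from above.

For a partition $\pi$ of $J$, let $|\pi|$ be its number of blocks and $\pi(j)$ the block containing $j$. Put $q_B=\sum_{j\in B}q_j$, and define

$$h_\pi(q)=-\sum_{B\in\pi}q_B\ln q_B,\qquad H_\pi(q)=\int h_\pi(q(r))\,d\mu.$$

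Let $\pi_k$ have blocks $\{1\},\dots,\{k\},\{k+1,\dots,m\}$, so that $h_{\pi_k}=h_k$.

### 5.1 A dual formula

Take $\beta\in\mathbb R^m$ and $\lambda\in\mathbb R_+^{m-1}$ with $\lambda_{m-1}>0$. Put $\tau_j=\lambda_j+\dots+\lambda_{m-1}$, and define functions of $r\ge0$ by

$$V_m=-\beta_mr,\qquad V_j=\tau_j\ln\big(e^{-\beta_jr/\tau_j}+e^{V_{j+1}/\tau_j}\big)\quad(j<m).$$

The equations

$$\frac{q_j}{T_j}=e^{-(V_j+\beta_jr)/\tau_j},\qquad\frac{T_{j+1}}{T_j}=e^{-(V_j-V_{j+1})/\tau_j}\qquad(j<m)\tag{7}$$

define a positive probability vector $q(r)$, continuous in $r$. (This is a nested logit model in the sense of McFadden [18].)

By (7), $-\ln q_{\pi_k(j)}$ is a sum of terms indexed by $l=1,\dots,k$. The $l$th term is $(V_l-V_{l+1})/\tau_l$ if $l<j$, is $(V_j+\beta_jr)/\tau_j$ if $l=j$, and is zero otherwise. Multiplying by $\lambda_k$ and summing over $k$ cancels the denominators and gives

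$$-\sum_k\lambda_k\ln q_{\pi_k(j)}(r)=V_1(r)+\beta_jr\qquad(j\in J).\tag{8}$$

Define

$$\Psi(\lambda,\beta)=\int V_1\,d\mu+D_0\sum_j\beta_j\theta_j.$$

**Proposition 4** *The constant $\gamma$ is the infimum of $\Psi(\lambda,\beta)$ subject to $\sum_kk\lambda_k=1$. More precisely, for each $\epsilon>0$ there is such a pair $(\lambda,\beta)$ for which (7) is a sharing rule $q$ and, with $g=\min_{k\ge1}H_k(q)/k$:*

*(a) $\gamma-\epsilon\le g\le\gamma\le\Psi(\lambda,\beta)\le\gamma+\epsilon$;*

*(b) $H_k(q)=kg$ whenever $k<m-1$ and $\lambda_k>0$.*

**Proof.** Average (8) with respect to any probability vector $q'$, and apply Gibbs' inequality. This shows that

$$V_1(r)=\max_{q'}\Big\{\sum_k\lambda_kh_k(q')-r\,\beta\cdot q'\Big\},\tag{9}$$

with the maximum attained at $q(r)$. Integrating, we find that $\Psi\ge\sum_k\lambda_kH_k(q')$ for every sharing rule $q'$. Thus $\Psi\ge\gamma$ whenever $\sum_kk\lambda_k=1$.

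Put $\epsilon'=\min\{1/m,\epsilon/\ln m\}$, and minimise $\Psi$ subject to $\sum_kk\lambda_k=1$ and $\lambda_{m-1}\ge\epsilon'$. Adding a constant to all $\beta_j$ leaves $\Psi$ unchanged. When $\min_j\beta_j=0$, (9) gives $V_1\ge0$, and so $\Psi\ge D_0\theta_1\max_j\beta_j$. The minimum is therefore attained.

Since $V_1$ is smooth, (9) implies

$$\frac{\partial\Psi}{\partial\beta_j}=D_0\theta_j-\int rq_j\,d\mu,\qquad\frac{\partial\Psi}{\partial\lambda_k}=H_k(q).$$

So, at the minimum, $q$ is a sharing rule, and $H_k(q)=kg$ whenever $\lambda_k$ exceeds its lower bound. This proves (b). It also gives $\Psi=\sum_k\lambda_kH_k(q)\le g+\epsilon'\ln m$. Since $g\le\gamma\le\Psi$, (a) follows. $\square$

By (9), $\Psi$ is convex. Thus $\gamma$ is the value of a convex program in $2m-1$ variables.

### 5.2 Arbitrary groups of users

**Proposition 5** *The rule $q$ in Proposition 4 satisfies $H_\pi(q)\ge g(|\pi|-1)$ for every partition $\pi$ of $J$.*

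**Proof.** We first compare the components of $q$. Let $j<m$. Since $V_{j+1}+\beta_{j+1}r\ge0$ and the $\tau_j$ are non-increasing, (7) gives

$$q_{j+1}\ \le\ T_{j+1}e^{-(V_{j+1}+\beta_{j+1}r)/\tau_j}\ =\ q_je^{(\beta_j-\beta_{j+1})r/\tau_j}\ \le\ T_{j+1}.$$

The first inequality is an equation if $\lambda_j=0$. If $\beta_j<\beta_{j+1}$, then $q_{j+1}<q_j$ for all $r>0$, contradicting $\theta_j\le\theta_{j+1}$. Hence $\beta_j\ge\beta_{j+1}$. It follows that $q_j\le T_{j+1}$, and that $q_j\le q_{j+1}$ if $\lambda_j=0$.

Let $k_1<\dots<k_s=m-1$ be the indices with $\lambda_k>0$, and put $k_0=0$. We have shown that, for every $r$ and every $l=1,\dots,s$,

$$q_{k_{l-1}+1}\le\dots\le q_{k_l}\le T_{k_l+1}.\tag{10}$$

For a list $y$ of positive numbers, put $F(y)=-\sum_iy_i\ln\big(y_i/\sum_{i'}y_{i'}\big)$. This function is non-decreasing in each argument and Schur-concave. If some entries are merged into one, $F$ decreases by exactly the value of $F$ on those entries.

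Fix $r$. Let $F_l$ be the value of $F$ on the $q$-masses of the non-empty sets $B\cap\{k_{l-1}+1,\dots,m\}$, for $B\in\pi$. Then $F_1=h_\pi$ and $F_{s+1}=0$. Let $c_l$ be the number of blocks whose largest element lies in $(k_{l-1},k_l]$, so that $\sum_lc_l=|\pi|-1$.

Among the sets defining $F_l$, merge those that contain an element greater than $k_l$. By monotonicity, this reduces $F$ by at least $F_{l+1}$. There remain $c_l+1$ masses, which arise from splitting the list (10) into $c_l+1$ non-empty groups. For $i\le c_l$, the $i$ smallest of these masses sum to at least the first $i$ entries of (10). They are therefore majorised by

$$\big(q_{k_{l-1}+1},\dots,q_{k_{l-1}+c_l},\,T_{k_{l-1}+c_l+1}\big),$$

on which $F$ equals $h_{k_{l-1}+c_l}-h_{k_{l-1}}$. Thus

$$F_l-F_{l+1}\ge h_{k_{l-1}+c_l}-h_{k_{l-1}}.$$

Sum over $l$ and integrate. We have $H_k\ge kg$ for all $k$, and $H_{k_{l-1}}=k_{l-1}g$ by Proposition 4(b). Hence $H_\pi\ge g\sum_lc_l$. $\square$

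We remark that similar minima over partitions, normalised by $|\pi|-1$, occur in secret key agreement [9].

## 6 Proof of the Main Theorem

After some preparation in Subsection 6.1, we bound $\Delta$ from below in Subsection 6.2 and from above in Subsection 6.3. We return to the gap in Subsection 6.4.

### 6.1 Rounding

Fix $0<\epsilon<\min\{1,\gamma/3\}$, and take $\lambda$, $\beta$ and $q$ from Proposition 4. Constants may depend on $\epsilon$, and distances are measured in the maximum norm. Let $I_1$ consist of the first $\lfloor(1-\epsilon)n\rfloor$ subcarriers, $I_2$ of the next $2m\lceil n^{3/4}\rceil$, and $I_3$ of the rest.

Put $\kappa=n^{-1/4}$. Since $R'(w_0)=\alpha>0$, Chebyshev's inequality, applied to $\sum_i(w_0\pm\kappa-\xi_i)^+$, shows that w.h.p.

$$|w-w_0|<\kappa.\tag{11}$$

Define the rounded rates $\bar r_i=\kappa\lfloor(w_0-\xi_i)/\kappa\rfloor$, and put

$$I^+=\{i:\bar r_i>0\},\qquad I^0=\{i:\bar r_i\in\{-\kappa,0\}\}.$$

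Under (11), the members of $I^+$ are active, the subcarriers outside $I^+\cup I^0$ are inactive, and $|r_i-(\bar r_i)^+|\le2\kappa$. Also, every $r_i$ is at most a constant $r_{\max}$.

The vector $\bar r$ has the following properties w.h.p.

- **(R1)** Given $\bar r$, the $\xi_i$ are independent, with densities that are $O(n^2)$.
- **(R2)** We have $|I^0|=o(n)$. For each continuous $\phi$ and each $I'\in\{I,I_1,I_3\}$,
$$\sum_{i\in I'\cap I^+}\phi(\bar r_i)=|I'|\int\phi\,d\mu+o(n).$$

For (R1), note that $\bar r_i$ has $O(n^{1/4})$ possible values, so w.h.p. no value of probability below $n^{-2}$ occurs. Property (R2) is the weak law of large numbers for empirical distributions.

Given $\bar r$ and $I'\in\{I,I_1\}$, let $Q$ be the distribution that assigns each $i\in I'\cap I^+$ independently, according to $q(\bar r_i)$. Write

$$Q_\pi(a)=\prod_{i\in I'\cap I^+}q_{\pi(a_i)}(\bar r_i).$$

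This is the $Q$-probability that every subcarrier is sent to the same block of $\pi$ as under $a$. We call $a$ *typical* if each sum $\sum_{i:a_i=j}\bar r_i$ is within $n^{2/3}$ of its $Q$-mean, and

$$Q_\pi(a)\le e^{-|I'|(\gamma-2\epsilon)(|\pi|-1)}\quad\text{for all }\pi.\tag{12}$$

By (R2), the means just mentioned are $|I'|D_0\theta_j+o(n)$. Moreover, $-\ln Q_\pi(a)$ is a sum of bounded independent terms, with mean $|I'|H_\pi(q)+o(n)$. By Proposition 5 and Chebyshev's inequality, the typical assignments have $Q$-probability $1-o(1)$.

### 6.2 The lower bound

**Proposition 6** *W.h.p., $\Delta>e^{-(\gamma+3\epsilon)n}$.*

**Proof.** Put $\eta=e^{-(\gamma+3\epsilon)n}$ and $I'=I$. Condition on a vector $\bar r$ satisfying (R1) and (R2). Suppose that (11) holds, and that $|L_j(a)-d_j|\le\eta$ for all $j$. We may assume that $a_i=m$ outside $I^+\cup I^0$. Summing (8) over $I^+$ gives

$$-\sum_k\lambda_k\ln Q_{\pi_k}(a)=n\Psi(\lambda,\beta)+o(n)\le(\gamma+2\epsilon)n.$$

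Since $\sum_kk\lambda_k=1$, there is a $k\ge1$ with $Q_{\pi_k}(a)\ge e^{-k(\gamma+2\epsilon)n}$. Put $\bar a_i=\min\{a_i,k+1\}$. Now $Q_{\pi_k}$ is a probability distribution on the possible restrictions of $\bar a$ to $I^+$. So $\bar a$ lies in a family, determined by $\bar r$ and $k$, of size at most

$$e^{k(\gamma+2\epsilon)n}\,m^{|I^0|}.\tag{13}$$

Fix a member $\bar a$ of this family, and consider the event that $|L_j(\bar a)-d_j|\le\eta$ for all $j\le k$. On this event, each class $j=1,\dots,k+1$ contains an active subcarrier $i_j$. There are at most $n^{k+1}$ choices of these indices. Fix one choice, and condition on all the other $\xi_i$.

When $i_1,\dots,i_{k+1}$ are active, (4) determines $w$ from the sum $y=\xi_{i_1}+\dots+\xi_{i_{k+1}}$. Given $y$, the $j$th load condition confines $\xi_{i_j}$ to an interval of length $2\eta$. The sum $y$ ranges over a bounded interval, so the relevant values of $(\xi_{i_1},\dots,\xi_{i_{k+1}})$ form a set of volume $O(\eta^k)$.

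By (R1), the event has probability at most $n^{O(1)}\eta^k$. Multiplying by (13) gives $e^{-k\epsilon n+o(n)}$. A union bound over $k$ completes the proof. $\square$

### 6.3 The upper bound

The three groups of subcarriers play different roles. The group $I_1$ approximates a set of targets whose volume is only polynomially small. The group $I_2$ enlarges this set to a whole cube, and $I_3$ moves the actual target into that cube.

Put $\nu=m-1$, $d'=(d_1,\dots,d_\nu)$ and $\eta=e^{-|I_1|(\gamma-2\epsilon)}$. We track only the first $\nu$ loads. Let $e_1,\dots,e_\nu$ be the unit vectors in $\mathbb R^\nu$, and let $e_m=0$. For an assignment $a$ of $I_1\cap I^+$, define

$$S(a)=\sum_{i\in I_1\cap I^+}(w_0-\xi_i)\,e_{a_i}.$$

**Lemma 1** *Fix $b>0$. W.h.p. there are a family $\mathcal A$ of assignments of $I_1\cap I^+$, a cube $K\subset\mathbb R^\nu$ of side $2b$, and a set $X\subseteq K$, all determined by $(\xi_i)_{i\in I_1}$, such that:*

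*(a) the vector $u=\sum_ie_{a_i}$ is the same for all $a\in\mathcal A$;*

*(b) the centre $y_0$ of $K$ is $(1-\epsilon)d'+o(n)$;*

*(c) $X$ has volume at least $n^{-O(1)}$, and each of its points is within $\eta$ of $S(a)$ for some $a\in\mathcal A$.*

**Proof.** Condition on $(\bar r_i)_{i\in I_1}$. There are at most $(n+1)^\nu$ possible vectors $u$. So some family $\mathcal A$ of typical assignments satisfies (a) and has $Q(\mathcal A)\ge n^{-O(1)}$.

For $a,a'\in\mathcal A$, form the graph on $J$ that has an edge $\{a_i,a_i'\}$ for each $i$. Let $\pi$ be its partition into components. A spanning forest picks out $m-|\pi|$ subcarriers whose vectors $e_{a_i}-e_{a_i'}$ are linearly independent. These vectors are integral, so some maximal minor has absolute value at least 1. Conditioning on the other $\xi_i$ and using (R1), we get

$$\Pr\big(\|S(a)-S(a')\|\le\eta\big)\le n^{O(1)}\eta^{m-|\pi|}.$$

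Also, $\pi(a_i')=\pi(a_i)$ for all $i$. For given $a$ and $\pi$, the assignments $a'$ concerned therefore have total probability at most $Q_\pi(a)$. By (12), this is at most $\eta^{|\pi|-1}$. Summing over $a$ and $\pi$, and applying Markov's inequality, we find that w.h.p.

$$\sum_{a,a'\in\mathcal A}Q(a)Q(a')\,\mathbf 1\big[\|S(a)-S(a')\|\le\eta\big]\le n^{O(1)}\eta^\nu.$$

Divide $\mathbb R^\nu$ into cells of side $\eta$. By the Cauchy–Schwarz inequality, the points $S(a)$ with $a\in\mathcal A$ occupy at least $n^{-O(1)}\eta^{-\nu}$ cells. The union of these cells has volume at least $n^{-O(1)}$. By typicality, it lies within $o(n)$ of $(1-\epsilon)d'$, so it can be covered by $O(n^\nu)$ cubes of side $2b$. Let $K$ be the cube containing the largest part of it, and let $X$ be that part. $\square$

**Lemma 2** *Fix $b,c>0$, and put $M=\lceil n^{2/3}\rceil$. Let $K$ and $K'$ be concentric cubes in $\mathbb R^\nu$ with sides $2b$ and $b$, and let $X\subseteq K$ have volume at least $n^{-c}$. Let $Z_1,\dots,Z_{3M}$ be independent, the first $2M$ uniform on $[-2b,2b]^\nu$ and the rest uniform on $[-b/2,b/2]^\nu$. Then, w.h.p. and uniformly in $X$, the set*

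$$Y=X+\Big\{\sum_{s\in E}Z_s:\ E\subseteq\{1,\dots,3M\}\Big\}$$

*covers $K'$, apart from a set of volume at most $e^{-n^{5/4}}$.*

**Proof.** Put $\zeta=2^{-\nu-2}$. Suppose that $A\subseteq K$ occupies a proportion $\omega$ of $K$. For $s\le2M$, each point of $K$ then lies in $A+Z_s$ with probability $2^{-\nu}\omega$.

Start with $A=X$. For $s=1,\dots,M$, replace $A$ with $K\cap(A\cup(A+Z_s))$. While $\omega\le1/2$, the increase in $\omega$ is at most $\omega$, and its conditional mean is at least $2\zeta\omega$. So, with conditional probability at least $\zeta$, the proportion grows by a factor of at least $1+\zeta$. Only $O(\log n)$ such steps are needed to exceed $1/2$, and w.h.p. they occur.

Next, let $A'$ be the part of $K$ covered by the sets $A+Z_s$ with $M<s\le2M$. The expected proportion of $K$ that is missed is at most $(1-2\zeta)^M$. By Markov's inequality, w.h.p. the proportion missed is at most $e^{-\zeta M}$.

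Finally, let $y\in K'$ and $s>2M$. Then $y-Z_s$ is uniform on a cube of side $b$ inside $K$, so it misses $A'$ with probability at most $2^\nu e^{-\zeta M}$. The expected volume of $K'\setminus Y$ is therefore at most

$$b^\nu\big(2^\nu e^{-\zeta M}\big)^M=e^{-\Omega(n^{4/3})}.$$

Markov's inequality gives the result. $\square$

**Proposition 7** *W.h.p., $\Delta\le2m\eta$.*

**Proof.** Fix $\kappa_0>0$ with $\mu([\kappa_0,\infty))>0$. Call an ordered pair $(i,i')$ of subcarriers *usable* if $w_0-\xi_i$ and $w_0-\xi_{i'}$ are both at least $\kappa_0$. Its *step* is $\xi_{i'}-\xi_i$. Under (11), and for large $n$, the step of a usable pair equals $r_i-r_{i'}$.

On the event that the pair is usable, the density of the step is the autocorrelation of a bounded integrable function. It is therefore continuous, and positive at zero. Choose $b>0$ so that it is bounded away from zero on $[-2b,2b]$, and apply Lemma 1 with this $b$.

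To *attach* a pair to a user $j\le\nu$ means to give $i'$ to $j$ and $i$ to $m$. To *switch* it means to exchange these two subcarriers. Switching a usable pair adds its step to $L_j$, and leaves the other tracked loads unchanged.

Arrange $I_2$ into $m$ rows of $\lceil n^{3/4}\rceil$ pairs. For $j\le\nu$, attach row $j$ to user $j$. In each column, the steps in the first $\nu$ rows form a vector. On the event that these $\nu$ pairs are usable, its density is bounded away from zero on $[-2b,2b]^\nu$. By rejection sampling, we can accept each column independently, with constant probability, in such a way that accepted columns are usable and have uniformly distributed vectors. We use the cube $[-2b,2b]^\nu$ for half of the columns, and $[-b/2,b/2]^\nu$ for the rest. Since $M=o(n^{3/4})$, w.h.p. this supplies the vectors $Z_s$ of Lemma 2, independently of $I_1$.

W.h.p., the last row contains $\nu\lceil8r_{\max}/b\rceil$ usable pairs with steps in $[b/8,b/4]$. Attach $\lceil8r_{\max}/b\rceil$ of them to each user $j\le\nu$. Give the rest of that row, together with $I_1\setminus I^+$, to user $m$.

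From here on, we assume that (11) and the above events hold, and argue deterministically. Let $L^0=o(n)$ be the load vector of $I_2$ before any switching, and put

$$v=d'-y_0-(w-w_0)u-L^0=\epsilon d'+o(n).$$

The total rate of $I_3$ is $\epsilon D+o(n)$, which exceeds $\sum_jv_j$. We can therefore assign $I_3$ greedily, giving each user $j\le\nu$ a load in $[v_j-r_{\max},v_j]$ and giving the remainder to user $m$. By switching last-row pairs one at a time, we reduce the shortfall of each user $j\le\nu$ to some $\delta_j\in[0,b/4]$.

For large $n$, the cube of side $2\eta$ centred at $y_0+\delta$ lies in $K'$. Its volume exceeds $e^{-n^{5/4}}$, so it meets $Y$. Thus there are $a\in\mathcal A$ and a set $E$ such that

$$\Big\|S(a)+\sum_{s\in E}Z_s-y_0-\delta\Big\|\le2\eta.$$

Assign $I_1\cap I^+$ according to $a$, and switch the first $\nu$ pairs in each column corresponding to $E$. The resulting load vector is

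$$S(a)+(w-w_0)u+L^0+\sum_{s\in E}Z_s+v-\delta,$$

which is within $2\eta$ of $d'$. Since all $m$ loads sum to $D$, the last load is within $2\nu\eta$ of $d_m$. $\square$

### 6.4 Completing the proof

**Proof of Theorem 1.** Since $\epsilon$ can be taken arbitrarily small, Propositions 6 and 7 give the claim about $\Delta$. Also, $w\to w_0$ and $P_{\min}/n\to C(w_0)$ in probability. In case (ii), therefore, all hypotheses of Proposition 2 hold w.h.p., and $\ln G=2\ln\Delta+O(\ln n)$.

In case (i), choose $w_1>w_0$ with $e^{w_1}R(w_1)<C(w_1)<P_0$. Put

$$R_n(v)=\sum_i(v-\xi_i)^+,\qquad C_n(v)=\sigma+\sum_i(e^v-N_i)^+.$$

An optimal solution of (2) uses the least possible power for its total rate, so it is a water-filling solution at some level $v^*\ge w$. For $v\ge w$, the right derivative of $R_n/C_n$ has the sign of $C_n-e^vR_n$, which is non-increasing in $v$. W.h.p., this quantity is positive at $w_1$, and $C_n(w_1)\le P$. Hence $v^*\ge w_1$, and the optimal total rate is $D+\Omega(n)$.

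The individual rates are bounded, since $e^{v^*}\le P_0+\max_iN_i$. We can thus satisfy the users one at a time, overshooting each demand by $O(1)$, and give any remaining subcarriers to user $m$. This is a feasible solution of value $U$. $\square$

**Remark 3** The claim about $\Delta$ also holds for classical number partitioning. Here the $r_i$ are independent, positive and bounded, with a common law $\mu$ of bounded density, and the targets are $\theta_j\sum_ir_i$. One simply keeps $w=w_0$ fixed and lets $D=\sum_ir_i$. In Proposition 6, the sum $y$ then determines $D$ instead of $w$. In Proposition 7, the exact targets enter only in the final, deterministic step.

## 7 Application to Branch-and-Cut

Although the gap in case (ii) is tiny, it is expensive to close. The following result is in the spirit of Chvátal's hard knapsack problems [8].

Consider a tree that branches on the variables $x_{ij}$, and that bounds each node by a Bi-P relaxation with the relevant variables fixed. We call the tree *complete* if every leaf is infeasible or has bound at most OPT. Thus, no optimality tolerance is allowed.

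**Corollary 1** *In case (ii) of Theorem 1, w.h.p. every complete tree has at least $e^{(\gamma-o(1))n}=G^{-1/2+o(1)}$ leaves.*

**Proof.** We use Subsection 6.1 with $I'=I$, and assume that $G>0$, (11) and (R2) hold. Extend each typical assignment by giving $I\setminus I^+$ to user $m$. Every such assignment belongs to a leaf.

Fix a leaf that contains one. Let $J_i\ne\emptyset$ be the set of users still permitted for subcarrier $i$. No non-negative matrix $x$ with row sums 1, supported on these sets, can satisfy $\sum_ir_ix_{ij}=d_j$ for all $j$. Otherwise, (3) would give the leaf the bound $U>\mathrm{OPT}$. By the supply–demand theorem [13], there is therefore a non-empty proper subset $B$ of $J$ such that

$$\sum_{i\in\Gamma}r_i<\sum_{j\in B}d_j,\qquad\text{where }\Gamma=\{i:J_i\cap B\ne\emptyset\}.$$

For any typical $a$ in the leaf, $a^{-1}(B)\subseteq\Gamma$, and $\Gamma\setminus a^{-1}(B)$ has total rate $o(n)$. Since $\mu((0,\delta])\to0$ as $\delta\to0$, property (R2) implies that this difference contains only $o(n)$ members of $I^+$.

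The leaf thus determines $a^{-1}(B)\cap I^+$ up to $e^{o(n)}$ possibilities. By (12) with $\pi=\{B,J\setminus B\}$, its typical assignments have total $Q$-probability at most $e^{-(\gamma-2\epsilon)n+o(n)}$. The typical assignments have probability $1-o(1)$ in all, so there are at least $e^{(\gamma-3\epsilon)n}$ leaves. $\square$

## 8 Concluding Remarks

Perspective cuts [12] and their Bi-P extensions are known to work well in practice. For the F-SPARC, under our random model, we have shown that the gap left by Bi-P cuts is zero below the critical demand level and exponentially small above it. Formula (6) gives the exponent, and shows when the smallest users control it.

Our results are asymptotic, and we have not treated the critical level itself, a growing number of users, or noise levels that depend on the user. Moreover, the proof of Proposition 7 gives no efficient way to find a good assignment. It would be interesting to know how close to $U$ one can get in polynomial time.
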